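\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Generic existence of feedback Nash equilibria for two classes of multivariable discrete-time linear quadratic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinite-horizon, discrete-time, linear quadratic games with positive definite state weights and a state of arbitrary dimension are considered. For two classes of such games it is shown that, for all system matrices and state weights outside an algebraic hypersurface, the number of stabilising linear feedback Nash equilibria is finite and odd. In particular, an equilibrium then exists, with no assumption of open-loop stability or weak coupling. The first class consists of $N$-player games with at least one fully actuated player, subject to a rank condition which holds, for instance, if all players are fully actuated. The second consists of two-player games with linearly independent scalar inputs and a nonsingular matrix of input weights. An example shows that exceptional games with no such equilibrium occur in both classes.
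\end{abstract}

\section{Introduction}\label{sec:intro}
Linear quadratic games are the basic model of strategic interaction through a dynamical system \citep{BasarOlsder,Engwerda2005}. Over an infinite horizon, their linear feedback Nash equilibria (FNE) correspond to the stabilising solutions of coupled algebraic matrix equations \citep{Monti}. For a single player with positive definite weights, a solution exists whenever the system is stabilisable. For several players, much less is known about whether there is a solution and how many there are.

The most detailed answers concern games with a scalar state. In discrete time these are studied by \citet{NortmannIFAC} and \citet{SalizzoniECC} for two players, and by \citet{Nortmann} and \citet{Cavalagli} for $N$ players; see \citet{Engwerda2016} for continuous time. \citet{Nortmann} express the open-loop pole as a multi-valued function of the closed-loop pole. For positive state weights, they deduce that a FNE always exists, that it is unique if the system is stable, and that there are $2^N-1$ of them if the system is strongly unstable. They also bound the closed-loop pole away from the unit circle, independently of the open-loop pole.

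For a vector state, existence has been established under special structure, such as the presence of a potential \citep{Hosseinirad}, or under quantitative restrictions on the data (see \citealp{Papavassilopoulos}, for continuous time). In discrete time, \citet[Theorem~3.1]{Huang} require a contractive system matrix and sufficiently weak inputs, and show that even then there may be infinitely many FNE. \citet{SalizzoniBridge} observe that the scalar existence results had not been carried over to higher dimensions, and report that the Riccati recursion can fail to converge.

In this paper it is shown that, in any state dimension and for positive definite state weights, a \emph{generic} game has an \emph{odd} number of FNE, and hence at least one, in two settings. In the first, some player can actuate the whole state and a rank condition holds (Assumption~\ref{as:full}). In the second, two players have one input each, the two input directions are independent and the matrix of input weights is nonsingular (Assumption~\ref{as:single}). The input matrices and input weights are fixed, and only the system matrix and the state weights are required to be generic. No bound is placed on the size of the data or on the instability of the system.

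Oddness theorems are classical for finite games \citep{LemkeHowson,Wilson,Harsanyi}, and the idea of pairing the end points of curves of equilibria is borrowed from there. Those proofs rely on compact strategy sets. Here the equilibrium gains can diverge while the data converge, and existence can fail in the limit. The main observation is that a curve of equilibria can be followed \emph{through} infinite gain, and still consists of equilibria on the other side, provided its closed-loop poles stay away from the unit circle. In the first setting this is guaranteed by a matrix version of the pole bound of \citet{Nortmann}. In the second, it is shown to fail at most on a set of games of codimension two, which a path can avoid.

Section~\ref{sec:prelim} introduces the game, and Section~\ref{sec:geom} develops the parity argument. The two settings are analysed in Sections~\ref{sec:full} and~\ref{sec:single}, which leads to the main result in Section~\ref{sec:main}. Games with no FNE are exhibited in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.

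\section{Preliminaries}\label{sec:prelim}
Consider the system
\begin{equation}\label{eq:system}
x(k+1)=Ax(k)+\sum_{i=1}^N B_iu_i(k),\qquad x(0)=x_0,
\end{equation}
where $x\in\R^n$ is the state and $u_i\in\R^{m_i}$ is the input of player $i$. The cost of player $i$ is
\begin{equation}\label{eq:cost}
J_i=\sum_{k=0}^\infty\Big(x(k)^\top Q_ix(k)+\sum_{j=1}^Nu_j(k)^\top R_{ij}u_j(k)\Big).
\end{equation}
Throughout, $Q_i\succ0$, $R_{ii}\succ0$ and $R_{ij}\succeq0$. The costs in \citet{Nortmann} have $R_{ij}=0$ for $j\ne i$. Let $B=[B_1\ \cdots\ B_N]$, $Q=(Q_1,\dots,Q_N)$, $R=(R_{ij})$ and $S_i=B_iR_{ii}^{-1}B_i^\top$. For strategies $u_i=K_ix$, let $u$ and $K$ be the stacked inputs and gains, and let $F=A+BK$. The spectral radius is denoted by $\rho(\cdot)$.

\begin{definition}
A gain $K$ is \emph{admissible} if $\rho(F)<1$. It is a \emph{FNE} of the game \eqref{eq:system}, \eqref{eq:cost} if it is admissible and, for every $x_0$ and every $i$, no change of $K_i$ alone which preserves admissibility lowers $J_i$.
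\end{definition}

The following characterisation is known, see \citet[Theorem~3.2]{Monti} and \citet[Proposition~1 and Theorem~1]{Thommes}.

\begin{theorem}\label{th:ACE}
An admissible gain $K$ is a FNE if and only if there are symmetric matrices $P_i$ such that, for $i=1,\dots,N$,
\begin{subequations}\label{eq:ACE}
\begin{align}
P_i&=Q_i+F^\top P_iF+\sum_{j=1}^NK_j^\top R_{ij}K_j,\label{eq:lyap}\\
K_i&=-R_{ii}^{-1}B_i^\top P_iF.\label{eq:gain}
\end{align}
\end{subequations}
In this case $P_i\succ0$ and $J_i=x_0^\top P_ix_0$.
\end{theorem}
\begin{proof}
For admissible $K$, \eqref{eq:lyap} determines the cost matrix $P_i$. Equation \eqref{eq:gain} states that the gradient of $\tr P_i$ with respect to $K_i$ vanishes, so it is necessary. If it holds, completing the square shows that an admissible deviation adds to $J_i$ the sum over time of $(u_i-K_ix)^\top(R_{ii}+B_i^\top P_iB_i)(u_i-K_ix)\ge0$.
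\end{proof}

\begin{remark}
By \eqref{eq:gain}, every FNE satisfies
\begin{equation}\label{eq:AMF}
A=MF,\qquad M:=I+\sum_{j=1}^NS_jP_j .
\end{equation}
If $n=1$, then $M\ge1$. If $n\ge2$, then $M$ is in general not symmetric and may be singular, a difficulty familiar from finite-horizon games \citep[Remark~6.5]{BasarOlsder}. Invertibility of $M$ is not assumed in this paper.
\end{remark}

\section{Geometric interpretation of FNE}\label{sec:geom}
As in the scalar analysis of \citet{Nortmann}, it is useful to regard the data as a function of the closed loop. Fix $B$ and $R$. Let $V$ be the space of tuples formed by one real $n\times n$ matrix and $N$ symmetric ones, and let $D=\dim V$. The games are the points $\theta=(A,Q)$ of the open convex set
\[
\Theta=\{(A,Q)\in V:\ Q_i\succ0,\ i=1,\dots,N\}.
\]
Given $(F,P)=(F,P_1,\dots,P_N)\in V$, define $K$ by \eqref{eq:gain}, $A$ by \eqref{eq:AMF} and $Q$ by \eqref{eq:lyap}. This yields a polynomial map
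\[
\Phi:V\to V,\qquad \Phi(F,P)=(A,Q).
\]
By Theorem~\ref{th:ACE}, the FNE of $\theta\in\Theta$ are in one-to-one correspondence with the points of $\Phi^{-1}(\theta)$ at which $\rho(F)<1$, and the two are identified below. A point is \emph{regular} if the differential of $\Phi$ is nonsingular there. A property is said to hold for \emph{generic} $\theta$ if it holds on $\Theta$ outside the zero set of a nonzero polynomial, which may depend on $B$ and $R$. It then holds on an open dense subset of $\Theta$ of full measure.

The differential of $\Phi$ at the origin is the identity. Hence the complexification of $\Phi$ is a dominant map between spaces of equal dimension, and such a map is a finite unramified covering outside a hypersurface (see, e.g., \citealp{Mumford}). Thus there is a nonzero real polynomial $h$ such that $\Phi$ is a finite unramified covering over the complex set $\{h\ne0\}$. In particular, a generic game has finitely many FNE, all of them regular.

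\begin{definition}
An \emph{approximating sequence} for a game is a sequence of games with the same $B$, whose data $(A,Q,R)$ converge to those of the game, together with one FNE of each. The game is \emph{proper} if the gains of every approximating sequence have a subsequence converging to a FNE of the game. It is \emph{marginal} if $\rho(F)\to1$ along some approximating sequence.
\end{definition}

If the gains of an approximating sequence converge to an admissible gain, then $P$ converges by \eqref{eq:lyap}, and the limit is a FNE. Hence a game is proper if and only if it is not marginal and the gains of each approximating sequence are bounded.

\begin{lemma}\label{le:local}
If a game is proper and its FNE are regular, then it has finitely many FNE, and all games with sufficiently close data $(A,Q,R)$ have the same number of FNE.
\end{lemma}
\begin{proof}
The set of FNE is compact and discrete. The implicit function theorem continues each of its points uniquely to nearby games, and properness excludes further FNE.
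\end{proof}

The next statement is the basis of the analysis. It requires no bound on the gains. Dimensions of semialgebraic sets are understood as in \citet{BCR}.

\begin{lemma}\label{le:parity}
Suppose that the marginal games in $\Theta$ are contained in a semialgebraic set $Z$ of dimension at most $D-2$. Then the number of FNE has the same parity for all generic $\theta$.
\end{lemma}
\begin{proof}
After multiplying $h$ by a nonzero polynomial, assume that it vanishes on $Z$. Let $\theta',\theta''\in\Theta$ be points at which $h\neq0$. The lines through $\theta'$ or $\theta''$ which meet $Z$ fill a set of dimension at most $D-1$. Hence there is a third point of $\Theta$, at which $h\ne0$, joined to both by segments which miss $Z$. It therefore suffices to compare the end points of a segment $\theta(t)$, $t\in[0,1]$, in $\Theta\setminus Z$, with $h\ne0$ at both ends.

Let $T\subset\mathbb C$ be the finite set of zeros of $h(\theta(t))$. The complex solutions $(t,F,P)$ of $\Phi(F,P)=\theta(t)$ with $t\notin T$ form a smooth algebraic curve. It is defined over $\R$ and is a finite unramified covering of $\mathbb C\setminus T$. Its smooth projective model is obtained by adding finitely many points, all lying over $T\cup\{\infty\}$. The real points of this model form a compact one-dimensional manifold without boundary. Those with $t\in[0,1]$ form a compact one-dimensional manifold $Y$, whose boundary consists of the real solutions at $t=0$ and $t=1$.

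The entries of $F$ and $P$ may have poles at the added points. Nevertheless, $\rho(F)$ extends to a continuous function $Y\to[0,\infty]$. Indeed, the coefficients of $\det(zI-F)$ are meromorphic on the curve. At an added point, either they are all finite and the eigenvalues converge, or one has a pole and $\rho(F)\to\infty$.

The set $Y_s\subset Y$ on which $\rho(F)<1$ is therefore open. It is also closed. Otherwise some point with $\rho(F)=1$ would be a limit of points of $Y_s$ other than the added ones. These are FNE, so the corresponding game $\theta(t)$ would be marginal, whereas the segment misses $Z$. Thus $Y_s$ is a compact one-dimensional manifold, and it has an even number of boundary points \citep{Milnor}. These points are the FNE of $\theta(0)$ together with those of $\theta(1)$.
\end{proof}

Two tasks remain for each class of games: to show that marginal games are rare, and to determine the parity on one open set.

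\section{Games with a fully actuated player}\label{sec:full}
Player $i$ is called \emph{fully actuated} if $\rank B_i=n$, that is, if $S_i\succ0$. Let $\mathcal F$ be the set of such players.

\begin{assumption}\label{as:full}
The set $\mathcal F$ is not empty, and $u=0$ is the only input such that $Bu=0$ and $R_{ij}u_j=0$ for all $i\in\mathcal F$ and $j=1,\dots,N$.
\end{assumption}

\begin{remark}\label{re:full}
Assumption~\ref{as:full} holds if every player is fully actuated, which for $n=1$ is the standing hypothesis $b_i\ne0$ of \citet{Nortmann}. It also holds if $\mathcal F\neq\emptyset$ and the columns of the matrices $B_j$, $j\notin\mathcal F$, are jointly independent, or if some $i\in\mathcal F$ has $R_{ij}\succ0$ for all $j$.
\end{remark}

The first result extends the bound in item iii.\ of Theorem~2 of \citet{Nortmann}.

\begin{lemma}\label{le:gap}
Let $i\in\mathcal F$ and let $\sigma_i>0$ be the smallest eigenvalue of $S_iQ_i$. Every FNE satisfies $\rho(F)\le\sqrt{\sigma_i+1}-\sqrt{\sigma_i}$. Hence, no game with a fully actuated player is marginal.
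\end{lemma}
\begin{proof}
Let $Fv=\lambda v$ with $v\ne0$. By \eqref{eq:ACE}, the inequality $Q_i\succeq\sigma_iS_i^{-1}$ and the Cauchy--Schwarz inequality,
\begin{align*}
(1-|\lambda|^2)\,v^*P_iv&\ge v^*Q_iv+|\lambda|^2v^*P_iS_iP_iv\\
&\ge2|\lambda|\big(\sigma_i\,v^*S_i^{-1}v\cdot v^*P_iS_iP_iv\big)^{1/2}\ge2|\lambda|\sqrt{\sigma_i}\,v^*P_iv .
\end{align*}
Thus $|\lambda|^2+2\sqrt{\sigma_i}\,|\lambda|\le1$, which is the bound. The last claim follows since $\sigma_i$ is continuous in the data.
\end{proof}

\begin{lemma}\label{le:anchorfull}
Let Assumption~\ref{as:full} hold. Then,
\begin{enumerate}[i.]
\item the game is proper if $A=aI$ with $a\ne0$, or if the matrices $AS_j+S_jA^\top$, $j=1,\dots,N$, are all positive definite or all negative definite.
\item there exist $a,q>0$ such that the game with $A=aI$ and $Q_1=\dots=Q_N=qI$ has exactly one FNE, which is regular.
\end{enumerate}
\end{lemma}
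\begin{proof}
For a FNE, let $p=\max_j\|P_j\|$ and $\gamma=\sum_j\tr(S_jP_j)$. Below, $C$ denotes positive constants which are uniform for bounded $(A,Q)$ and for $R$ near its given value. Assumption~\ref{as:full} implies
\[
|u|^2\le C\Big(|Bu|^2+\sum_{i\in\mathcal F}\sum_{j=1}^Nu_j^\top R_{ij}u_j\Big).
\]
Sum this along a closed-loop trajectory, using $Bu(k)=x(k+1)-Ax(k)$. If $Q_j\succeq qI$ for all $j$, with $0<q\le1$, then
\[
\sum_{k=0}^\infty\big(|x(k)|^2+|u(k)|^2\big)\le \frac Cq\sum_{i\in\mathcal F}x_0^\top P_ix_0 .
\]
Since $S_i\succ0$ for $i\in\mathcal F$, it follows that
\begin{equation}\label{eq:compare}
p\le C\gamma/q .
\end{equation}
Moreover, if $A$ is invertible, then so is $F$ by \eqref{eq:AMF}, and
\begin{equation}\label{eq:trace}
\tr F^{-1}=\tr A^{-1}+\sum_{j=1}^N\tr(A^{-1}S_jP_j).
\end{equation}

To show item \emph{i.}, note that $A$ is invertible in each of the stated cases. Suppose that $p\to\infty$ along an approximating sequence. If the limit has $A=aI$, then the sum in \eqref{eq:trace} is $\gamma/a+o(p)$, and \eqref{eq:compare} applies. In the other cases, the matrices
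\[
A^{-1}S_j+S_jA^{-\top}=A^{-1}(AS_j+S_jA^\top)A^{-\top}
\]
are eventually uniformly definite with a common sign. Either way, $|\tr F^{-1}|\ge cp$ eventually, for some $c>0$. Hence $F$ has an eigenvalue $\lambda=O(1/p)$, with a unit eigenvector $v$.

Now \eqref{eq:gain} gives $K_jv=O(1)$, and then \eqref{eq:lyap} gives $v^*P_jv=O(1)$. Therefore $|P_jv|^2\le p\,v^*P_jv=O(p)$, and
\[
Av=\lambda\Big(v+\sum_{j=1}^NS_jP_jv\Big)=O(p^{-1/2}).
\]
This contradicts the invertibility of the limit of $A$. Thus $P$ is bounded, and so are the gains, because $K_j^\top R_{jj}K_j\preceq P_j$. Together with Lemma~\ref{le:gap}, this proves properness.

To show item \emph{ii.}, let $A=aI$ and $Q_j=qI$ with $a,q\in(0,1)$, and consider any FNE. By \eqref{eq:trace}, $\tr F^{-1}=(n+\gamma)/a$, so $F$ has an eigenvalue with
\begin{equation}\label{eq:smalleig}
|\lambda|\le \frac{a}{1+\gamma/n}.
\end{equation}
Let $v$ be a unit eigenvector and let $\pi=\sum_jv^*P_jv$. Since $\|R_{jj}^{-1/2}B_j^\top P_j^{1/2}\|^2\le\gamma$, \eqref{eq:gain} gives $|K_jv|^2\le C|\lambda|^2\gamma\pi$, while $|\lambda|^2\gamma\le na^2$ by \eqref{eq:smalleig}. Hence \eqref{eq:lyap} yields $(1-a^2)\pi\le Nq+Ca^2\pi$. Fix $a$ so small that this implies $\pi\le2Nq$. From $av=\lambda v-BKv$ it follows that $a\le|\lambda|(1+C\sqrt{\gamma q})$. Combined with \eqref{eq:smalleig}, this gives $\gamma\le Cq$, and then $p\le C$ by \eqref{eq:compare}.

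Consequently $\|B_j^\top P_j\|\le C\sqrt{\gamma p}\to0$ as $q\to0$, uniformly over all FNE. By \eqref{eq:AMF}, \eqref{eq:gain} and \eqref{eq:lyap}, in this order, $F\to aI$, $K\to0$ and $P\to0$. The point $(aI,0)$ is fixed by $\Phi$, and the differential there,
\[
(\dot F,\dot P)\mapsto\Big(\dot F+a\sum_jS_j\dot P_j,\ (1-a^2)\dot P\Big),
\]
is invertible. The inverse function theorem gives the claim for small $q$.
\end{proof}

\section{Games with two single-input players}\label{sec:single}
Throughout this section $N=2$, $m_1=m_2=1$ and $B=[b_1\ b_2]$ has rank two, so $n\ge2$ and $R$ is a $2\times2$ matrix. Lemma~\ref{le:gap} is no longer available. Instead, the limits of diverging sequences of FNE are described by polynomials, and their parameters are counted.

\begin{assumption}\label{as:single}
There are two players, $m_1=m_2=1$, $\rank B=2$ and $R_{11}R_{22}\ne R_{12}R_{21}$.
\end{assumption}

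The last condition holds, in particular, if each player penalises only their own input. In this section it is used only in Lemma~\ref{le:count}.

Let $\ell_i(\cdot,\cdot)$ be the symmetric bilinear form in $(x,u)$ associated with the summand in \eqref{eq:cost}, and let $e_1,e_2$ be the unit vectors of $\R^2$. A \emph{polynomial trajectory} is a nonzero real polynomial vector $w(z)=(x(z),u(z))$ such that $(zI-A)x(z)=Bu(z)$. It is \emph{primitive} if it has no complex zero. If it has degree $\delta$ and coefficients $(x^{[l]},u^{[l]})$, then $\delta\ge1$ and
\begin{equation}\label{eq:coeff}
x^{[\delta]}=0,\qquad x^{[l-1]}=Ax^{[l]}+Bu^{[l]},\quad l=0,\dots,\delta,
\end{equation}
where $x^{[-1]}=0$. By symmetry of $\ell_i$,
\[
\ell_i\big(w(z),w(1/z)\big)=\varphi_i(\xi),\qquad \xi:=z+1/z,
\]
for a real polynomial $\varphi_i$ of degree at most $\delta$. Its coefficient of $\xi^\delta$ is
\[
\tau_i=R_{i1}s_1+R_{i2}s_2,\qquad s_j:=u^{[0]}_ju^{[\delta]}_j .
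\]
If $w$ is primitive, then $x(z)$ has no zero, because $B$ is injective. In this case $\varphi_i>0$ on $[-2,2]$, which is the image of the unit circle. Finally, let $v_\nu(z)=(1,z,\dots,z^{\nu-1})$.

\begin{lemma}\label{le:indep}
Let $(A,B)$ be controllable and let $w$ be a primitive polynomial trajectory of degree $\delta\le n$. Then $x^{[0]},\dots,x^{[\delta-1]}$ are linearly independent.
\end{lemma}
\begin{proof}
In the state coordinates of the canonical form of \citet{Brunovsky}, $x=(fv_{\nu_1},gv_{\nu_2})$, where $\nu_1+\nu_2=n$ and $f,g$ are coprime polynomials. If one of them is zero, the other is constant and the claim is clear. Otherwise $\delta=\max(\nu_1+\deg f,\nu_2+\deg g)$. The entries of $x$ span the polynomials $\tilde ff+\tilde gg$ with $\deg\tilde f<\nu_1$ and $\deg\tilde g<\nu_2$. Such a combination vanishes exactly when $(\tilde f,\tilde g)=(rg,-rf)$ for a polynomial $r$ of degree less than $n-\delta$. Hence the $n\times\delta$ coefficient matrix of $x$ has rank $n-(n-\delta)=\delta$.
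\end{proof}

With a FNE, associate
\[
\chi(z)=\det(zI-F),\qquad X(z)=\adj(zI-F)B,\qquad U(z)=KX(z)+\chi(z)I .
\]
Then $w_i=(Xe_i,Ue_i)$ is a polynomial trajectory of degree $n$ with leading coefficient $(0,e_i)$. The first identity below is a form of the return difference equality of \citet{Kalman}; for its use in games, see \citet{HuangZhangZhu}.

\begin{lemma}\label{le:identities}
Consider a FNE and let $\Gamma_i=R_{ii}+b_i^\top P_ib_i$. Then, for $i,j=1,2$,
\begin{enumerate}[i.]
\item $\ell_i(w_i(z),w_i(1/z))=\Gamma_i\chi(z)\chi(1/z)$.
\item $\chi(z)$ divides the polynomial $z^n\ell_i(w_j(z),w_i(1/z))$.
\item $\det U(z)=\chi(z)\det(zI-A)$, and the coefficient of $z^{n-1}$ in $\tr U(z)$ is $-\tr F-\tr A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the symmetric bilinear form
\[
H_i\big((x,u),(x',u')\big)=\ell_i\big((x,u),(x',u')\big)+(Ax+Bu)^\top P_i(Ax'+Bu')-x^\top P_ix' .
\]
By \eqref{eq:ACE}, it vanishes if $u=Kx$ and $u'-Kx'$ is a multiple of $e_i$. On the pair $(w_j(z),w_i(1/z))$ the two terms containing $P_i$ cancel. Hence
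\[
\ell_i\big(w_j(z),w_i(1/z)\big)=\chi(z)\,H_i\big((0,e_j),w_i(1/z)\big),
\]
which gives item \emph{ii.} For $j=i$ the last factor is $\Gamma_i\chi(1/z)$, which gives item \emph{i.} Item \emph{iii.} follows from $U=\chi\,(I+K(zI-F)^{-1}B)$ and $BK=F-A$.
\end{proof}

\begin{lemma}\label{le:limit}
Let $(A,B)$ be controllable and suppose that the game is not proper. Then there exist a primitive polynomial trajectory $w$ of degree $\delta=n-d$, with $d\ge1$, nonzero real polynomials $\beta_1(\xi),\beta_2(\xi)$ and an integer $\kappa\ge1$ such that
\begin{enumerate}[i.]
\item $\beta_1\varphi_1=\beta_2\varphi_2$, this polynomial has degree $n-\kappa$, and $\min_i\deg\beta_i\le d-1$.
\item if $\kappa=1$, then $\tau_1\tau_2\ne0$ and
\begin{equation}\label{eq:extra}
R_{11}s_1\tau_2+R_{22}s_2\tau_1=0 .
\end{equation}
\item if the game is marginal, then $\beta_1$ and $\beta_2$ have a common zero.
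\end{enumerate}
\end{lemma}
\begin{proof}
Take an approximating sequence with no subsequence converging to a FNE, and such that $\rho(F)\to1$ if the game is marginal. Subsequences are extracted without further mention. The polynomials $\chi$ are monic with roots in the unit disc, so $\chi\to\bar\chi$ for some monic $\bar\chi$ of degree $n$.

Suppose first that $w_1$ and $w_2$ are bounded, and hence converge. By \eqref{eq:coeff}, the columns of the coefficients of the limit of $X$ span an $A$-invariant subspace containing the range of $B$. By controllability, this subspace is $\R^n$. Since $KX=U-\chi I$, the gains converge. Item \emph{i.} of Lemma~\ref{le:identities} shows that $\Gamma_i$ is bounded, and then that $(zI-F)^{-1}B$ is uniformly bounded on the unit circle. This bound passes to the limit of $F$, away from its eigenvalues. A left eigenvector of that limit with an eigenvalue on the unit circle would therefore annihilate $B$, contrary to controllability. So the limit gain is admissible and is a FNE, which has been excluded.

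Let $\varepsilon_i\le1$ be the reciprocal of the Euclidean norm of the coefficients of $w_i$. By the above, $\varepsilon_1\varepsilon_2\to0$. Let $\varepsilon_i$ and $\varepsilon_iw_i$ converge. The limits of $\varepsilon_iw_i$ are polynomial trajectories of the given game. Since $\det U$ is bounded, their input components are linearly dependent over the field of rational functions. The same is then true of the trajectories, because $x=(zI-A)^{-1}Bu$. Hence
\[
\varepsilon_iw_i\to\alpha_iw,\qquad i=1,2,
\]
where $w$ is primitive, of degree $\delta=n-d$, and $\alpha_1,\alpha_2$ are nonzero real polynomials of degree at most $d$. The coefficient of $z^n$ shows that $\deg\alpha_i<d$ if and only if $\varepsilon_i\to0$. This holds for at least one $i$, so $d\ge1$. Multiplying item \emph{i.} of Lemma~\ref{le:identities} by $\varepsilon_i^2$ gives in the limit
\begin{equation}\label{eq:limitKalman}
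\alpha_i(z)\alpha_i(1/z)\,\varphi_i(\xi)=c_i\,\bar\chi(z)\bar\chi(1/z),\qquad c_i=\lim\varepsilon_i^2\Gamma_i\in(0,\infty).
\end{equation}
Set $\beta_i(\xi)=\alpha_i(z)\alpha_i(1/z)/c_i$ and let $\kappa$ be the multiplicity of zero as a root of $\bar\chi$. Then $\bar\chi(z)\bar\chi(1/z)$ has degree $n-\kappa$ in $\xi$. Item \emph{i.} follows, and it implies $\kappa\ge1$. In the marginal case $\bar\chi$ has a root on the unit circle, where $\varphi_i>0$. This gives item \emph{iii.}

It remains to prove item \emph{ii.} Let $\kappa=1$. For each $i$ with $\varepsilon_i\to0$, comparing degrees in \eqref{eq:limitKalman} gives
\begin{equation}\label{eq:nondeg}
\deg\alpha_i=d-1,\qquad\alpha_i(0)\ne0,\qquad\tau_i\ne0 .
\end{equation}
Without loss of generality, $\varepsilon_1\to0$. Suppose that $\varepsilon_2\not\to0$. Then $\deg\alpha_2=d$ and $u^{[\delta]}$ is a multiple of $e_2$, so $s_1=0$. As $\tau_1\ne0$, it follows that $s_2\ne0$ and $\tau_2=R_{22}s_2\ne0$. Divisibility by a monic polynomial of fixed degree is preserved in the limit, so by item \emph{ii.} of Lemma~\ref{le:identities}, $\bar\chi$ divides
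\[
\alpha_1(z)\cdot z^d\alpha_2(1/z)\cdot z^\delta\varphi_2(z+1/z).
\]
None of these three polynomials vanishes at $z=0$, whereas $\bar\chi(0)=0$. This is a contradiction. Hence $\varepsilon_i\to0$ and \eqref{eq:nondeg} holds for both players.

Let $a_i$ be the leading coefficient of $\alpha_i$. The coefficient of $z^{n-1}$ in \eqref{eq:limitKalman} gives $a_i\alpha_i(0)\tau_i=c_i\bar\chi'(0)$. Along the sequence, the coefficient of $z^n$ in item \emph{i.} of Lemma~\ref{le:identities} gives $R_{ii}U_{ii}(0)=\Gamma_i\chi(0)$. Therefore
\[
\frac{\chi(0)}{\varepsilon_i}\to\frac{R_{ii}\alpha_i(0)u_i^{[0]}}{c_i}=\bar\chi'(0)\,\frac{R_{ii}u_i^{[0]}}{a_i\tau_i}.
\]
The coefficient of $z^{n-1}$ in $U_{ii}$ is $(a_iu_i^{[\delta]}+o(1))/\varepsilon_i$. By item \emph{iii.} of Lemma~\ref{le:identities}, the sum of these coefficients over $i=1,2$ is bounded. Multiplying the sum by $\chi(0)$, which tends to zero, yields
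\[
\bar\chi'(0)\Big(\frac{R_{11}s_1}{\tau_1}+\frac{R_{22}s_2}{\tau_2}\Big)=0 .
\]
Since $\bar\chi'(0)\ne0$, this is \eqref{eq:extra}.
\end{proof}

\begin{lemma}\label{le:count}
Let Assumption~\ref{as:single} hold. The games in $\Theta$ which are not proper are contained in a semialgebraic set of dimension at most $D-1$. The marginal games are contained in a semialgebraic set of dimension at most $D-2$.
\end{lemma}
\begin{proof}
If $(A,B)$ is not controllable, then $y^\top B=0$ and $y^\top A=\lambda y^\top$ for some complex $\lambda$ and $y\ne0$. This is impossible for $n=2$. For $n\ge3$, the number $\lambda$ and the direction of $y$ provide $n-2$ parameters, and $A$ is subject to $n$ linear equations. Such games thus lie in an algebraic set of dimension at most $D-2$ and can be disregarded.

For $1\le\delta\le n-1$ and $d=n-\delta$, let $W_\delta$ be the set of triples $(A,Q,w)$ such that $w$ is a polynomial trajectory of degree $\delta$ with independent $x^{[0]},\dots,x^{[\delta-1]}$. By Lemma~\ref{le:indep}, the triples provided by Lemma~\ref{le:limit} belong to these sets. By \eqref{eq:coeff}, the vectors $u^{[0]},\dots,u^{[\delta]}$ and $x^{[0]},\dots,x^{[\delta-2]}$ range over an open set, $x^{[\delta-1]}=Bu^{[\delta]}$, and $A$ is then subject to $n\delta$ independent linear equations. Hence
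\begin{equation}\label{eq:dimW}
\dim W_\delta=D+2(\delta+1)+n(\delta-1)-n\delta=D+\delta-d+2 .
\end{equation}
For fixed $w$, the numbers $(x^{[l]})^\top Q_ix^{[l']}$ form an arbitrary symmetric $\delta\times\delta$ matrix as $Q_i$ ranges over all symmetric matrices. Thus $Q_i\mapsto\varphi_i$ is an affine map onto the polynomials of degree at most $\delta$ whose coefficient of $\xi^\delta$ is $\tau_i$.

In the notation of Lemma~\ref{le:limit}, fix the integers $\delta$, $\kappa$, $\mu_i=\delta-\deg\varphi_i$ and $\eta=\deg\gcd(\beta_1,\beta_2)$. There are finitely many choices. Each imposes the following semialgebraic conditions on $W_\delta$.

Firstly, if $\mu_i\ge1$, then $\tau_i=0$ and $Q_i$ satisfies $\mu_i-1$ independent affine equations. Each equation $\tau_i=0$ has codimension one in $w$. Together they have codimension two: since $R$ is nonsingular, they amount to $s_1=s_2=0$, and $s_1,s_2$ depend on disjoint sets of coordinates. The degrees therefore account for codimension $\mu_1+\mu_2$.

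Secondly, the identity $\beta_1\varphi_1=\beta_2\varphi_2$ and $\deg\beta_2=n-\kappa-\deg\varphi_2$ show that $\varphi_1$ and $\varphi_2$ have a common factor of degree
\[
g=\deg\varphi_1-\deg\beta_2+\eta=\delta-d+\kappa+\eta-\mu_1-\mu_2 .
\]
Among pairs of polynomials with given degrees and given nonzero leading coefficients, this has codimension at least $g$, as is seen by counting the coefficients of the factors. For fixed $w$, it therefore imposes a further codimension of at least $g$ on $Q$.

Thirdly, if $\kappa=1$, then $\mu_1=\mu_2=0$ and $w$ satisfies \eqref{eq:extra}. This is a nontrivial equation, since the coefficient of $s_1s_2$ in it is $2R_{11}R_{22}$. It adds one to the codimension.

Whether $\kappa=1$ or $\kappa\ge2$, the total codimension is at least $\delta-d+2+\eta$. By \eqref{eq:dimW}, the triples in question form a set of dimension at most $D-\eta$. All the conditions are invariant under scaling of $w$, so the projection of this set to $(A,Q)$ has dimension at most $D-1-\eta$. Finally, $\eta\ge1$ for marginal games, by item \emph{iii.} of Lemma~\ref{le:limit}.
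\end{proof}

The parity is now computed near a game in which the players control separate subsystems. Let $R^0$ be the $2\times2$ matrix with all entries equal to one.

\begin{lemma}\label{le:anchorsingle}
There exists $\theta^0\in\Theta$ with the following property. If the data $(\theta,R)$ of a game are sufficiently close to $(\theta^0,R^0)$ and its FNE are regular, then their number is odd.
\end{lemma}
\begin{proof}
Let $\nu=\nu_2=\lfloor n/2\rfloor$ and $\nu_1=n-\nu$. Choose coordinates in which the state consists of two blocks, of sizes $\nu_1$ and $\nu_2$, and $b_j$ is the last unit vector of block $j$. Define $\theta^0$ by
\[
A=\diag(A_1,A_2),\qquad Q_i=q_i\diag\big(I_{\nu_1}/\nu_1,\ I_{\nu_2}/\nu_2\big),\qquad q_1=1,\quad q_2=2,
\]
where $A_j$ is the matrix in controller canonical form with characteristic polynomial $z^{\nu_j-\nu}(z^\nu+1)$. The pair $(A,B)$ is controllable, and its polynomial trajectories are
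\[
x=(fv_{\nu_1},gv_{\nu_2}),\qquad u=(z^\nu+1)\,(z^{\nu_1-\nu}f,\ g),
\]
with $f,g$ polynomials. For $R=R^0$,
\[
\varphi_i=(q_i+2+z^\nu+z^{-\nu})\big(f(z)f(1/z)+g(z)g(1/z)\big).
\]

Suppose that this game is not proper, and apply Lemma~\ref{le:limit}. The first factors of $\varphi_1$ and $\varphi_2$ are coprime polynomials of degree $\nu$ in $\xi$. Hence $\deg\beta_i\ge\nu$ for both $i$, so $d\ge\nu+1$ and $\delta<\nu_1$. This forces $f=0$, $g$ constant, $\delta=\nu$ and $n=2\nu+1$. Then $n-\kappa=\deg\beta_i+\nu\ge2\nu$, so $\kappa=1$. However, $s_1=0$ and $s_2=\tau_1=g^2\ne0$, contrary to \eqref{eq:extra}. The game is therefore proper.

Let $V^+$ and $V^-$ be the subspaces of $V$ in which all matrices are block diagonal and block off-diagonal, respectively. Conjugation by $\diag(I_{\nu_1},-I_{\nu_2})$ is an involution of $V$ which acts as $\pm1$ on $V^\pm$, commutes with $\Phi$ and fixes $\theta^0$. The FNE of the game form a compact invariant set. Let $\Omega$ be a bounded, open, invariant neighbourhood of this set, on whose closure $\rho(F)<1$. By properness, the FNE of any nearby game are exactly the solutions of $\Phi=\theta$ in $\Omega$. Since the Brouwer degree is unchanged by small perturbations \citep{Deimling}, it suffices to show that $\deg(\Phi,\Omega,\theta^0)$ is odd for $R=R^0$.

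On $V^+$, the equations \eqref{eq:ACE} for block $j$ consist of the standard Riccati equation for player $j$ and a Lyapunov equation for the other player. Hence there is exactly one FNE $y^0$ in $V^+$. It depends smoothly on block diagonal data, so it is a regular point of the restriction of $\Phi$ to $V^+$.

The remaining solutions are paired as in the usual proof of Borsuk's theorem. Let $y^-$ be the component of $y\in V$ in $V^-$, and consider
\[
\tilde\Phi(y)=\Phi(y)+Ly^-+|y^-|^2c,
\]
where $L:V^-\to V^-$ is linear and $c\in V^+$. This map commutes with the involution and agrees with $\Phi$ on $V^+$. For $y\notin V^+$ it is a submersion with respect to $(L,c)$. By Sard's theorem, all solutions of $\tilde\Phi=\theta^0$ outside $V^+$ are regular for almost all $(L,c)$. The differential of $\tilde\Phi$ at $y^0$ preserves $V^+$ and $V^-$, and it is nonsingular for almost all $L$. For such small $(L,c)$, the solutions in $\Omega$ are regular and consist of $y^0$ and of pairs exchanged by the involution. The degree is therefore odd.
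\end{proof}

\section{Existence, number and properties of FNE}\label{sec:main}
The preceding results are combined in the main statement.

\begin{theorem}\label{th:main}
Consider the game \eqref{eq:system}, \eqref{eq:cost}, with $Q_i\succ0$, $R_{ii}\succ0$ and $R_{ij}\succeq0$. Fix $B$ and $R$ such that Assumption~\ref{as:full} or Assumption~\ref{as:single} holds. Then,
\begin{enumerate}[i.]
\item there is a nonzero polynomial in the entries of $(A,Q)$ such that, whenever it does not vanish, the number of FNE is finite and odd, and every FNE is regular. In particular, a FNE exists for an open dense set of $(A,Q)\in\Theta$ of full measure.
\item if Assumption~\ref{as:full} holds, and either $A$ is a multiple of the identity or the matrices $AS_j+S_jA^\top$, $j=1,\dots,N$, are definite with a common sign, then a FNE exists for all $Q_i\succ0$.
\item if Assumption~\ref{as:full} holds, then every FNE satisfies $\rho(F)\le\sqrt{\sigma+1}-\sqrt\sigma$, where $\sigma=\max_{i\in\mathcal F}\lambda_{\min}(S_iQ_i)$.
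\end{enumerate}
\end{theorem}
\begin{proof}
Generic finiteness and regularity were shown in Section~\ref{sec:geom}, so only the parity remains to be established in item \emph{i.}

Let Assumption~\ref{as:full} hold. By Lemma~\ref{le:gap} there are no marginal games, so the generic parity is constant by Lemma~\ref{le:parity}. By Lemmas~\ref{le:anchorfull} and~\ref{le:local}, there is a nonempty open subset of $\Theta$ on which the FNE is unique. Hence the generic parity is odd.

Let Assumption~\ref{as:single} hold. By Lemmas~\ref{le:count} and~\ref{le:parity}, a generic parity is defined for each nonsingular $R$. Moreover, for each such $R$, a generic game is proper and has regular FNE. Lemma~\ref{le:local}, in which $R$ is allowed to vary, then shows that the generic parity is locally constant in $R$. The matrices with $R_{ii}>0$, $R_{ij}\ge0$ and $\det R\ne0$ form two connected sets, distinguished by the sign of $\det R$. Both have $R^0$ in their closure. By Lemma~\ref{le:anchorsingle}, the generic parity is odd on both.

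Item \emph{ii.} is immediate for $A=0$, when $K=0$ is a FNE. In the other cases the game is proper by Lemma~\ref{le:anchorfull}. It has an approximating sequence by item \emph{i.}, and therefore it has a FNE. Finally, item \emph{iii.} is Lemma~\ref{le:gap}.
\end{proof}

\begin{remark}
For $n=1$, item \emph{ii.} covers every value of $A$. This recovers the existence result of \citet{Nortmann} for positive state weights, and allows arbitrary $R_{ij}\succeq0$. The counts $1$ and $2^N-1$ found there are instances of the oddness in item \emph{i.} The non-positive state weights also admitted in that paper are not covered here.
\end{remark}

\begin{remark}
Theorem~\ref{th:main} has no continuous-time counterpart with the same range of input weights. Consider $\dot x=ax+u_1+u_2$ with running costs $q_ix^2+u_i^2+ru_j^2$, $j\ne i$. A stabilising FNE $u_i=-p_ix$ must satisfy $p:=p_1+p_2>a$ and $q_i+2(a-p)p_i+p_i^2+rp_j^2=0$. Adding the two equations gives
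\[
q_1+q_2+2ap+(1+r)(p_1^2+p_2^2)-2p^2=0 .
\]
If $r\ge3$, this is impossible on the whole open set $a,q_1,q_2>0$.
\end{remark}

\section{Example}\label{sec:example}
The exceptional set in item \emph{i.} of Theorem~\ref{th:main} cannot be removed under either assumption, even if $A$ is arbitrarily small. Let $n=N=2$, $R_{ii}=I$, $R_{12}=R_{21}=0$ and
\[
A=\begin{bmatrix}a&a\\0&0\end{bmatrix},\qquad
Q_1=\begin{bmatrix}1&2\\2&5\end{bmatrix},\qquad
Q_2=\begin{bmatrix}5&2\\2&1\end{bmatrix},
\]
with $a\ne0$. Firstly, let $B_1=\diag(2,1)$ and $B_2=\diag(1,2)$, so that Assumption~\ref{as:full} holds. Secondly, let $B_1=e_1$ and $B_2=e_2$, so that Assumption~\ref{as:single} holds. All entries of $M_0=I+S_1Q_1+S_2Q_2$ are equal to $10$ in the first case and to $2$ in the second. In both cases $M_0v=0$, where $v=(1,-1)^\top$ spans the kernel of $A$.

Suppose that a FNE exists. Since the $S_i$ are diagonal, the matrix $M$ in \eqref{eq:AMF} has $M_{22}\ge1$. Its second row is thus nonzero, and it annihilates $F$ because $MF=A$. So $F$ is singular, and as its kernel lies in that of $A$, $Fv=0$. Then \eqref{eq:ACE} gives $K_iv=0$ and $P_iv=Q_iv$, whence $Mv=M_0v=0$. The first row of $M$ is therefore a multiple of the second. This implies $A=MF=0$, a contradiction.

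Neither game has a FNE, in contrast with the scalar case. By Theorem~\ref{th:main}, almost every small perturbation of $(A,Q)$ has an odd number of them. Their gains diverge as the perturbation vanishes, since a bounded sequence would produce a FNE of the limit, by Lemma~\ref{le:gap} in the first case and by the first step in the proof of Lemma~\ref{le:limit} in the second. The passage through infinite gain allowed in Lemma~\ref{le:parity} can therefore not be replaced by a locally uniform bound on the gains.

\section{Conclusion}\label{sec:conclusion}
For discrete-time linear quadratic games with positive definite state weights and any state dimension, the number of FNE has been shown to be generically odd under Assumption~\ref{as:full} or Assumption~\ref{as:single}. In these two classes, the existence result known for scalar games survives for almost all games, though not for all. Other input structures, such as three single-input players with a vector state, are not settled here. Lemma~\ref{le:parity} applies to them as well, so that the generic parity can change only across a set of marginal games of codimension at most one.

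\end{document}
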